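# A One-Pass Proof That Identical Generators Can Be Aggregated in Unit Commitment

Claude

*Autonomous unpublished manuscript*

## Abstract

Knueven, Ostrowski, and Watson showed that identical thermal generators can be aggregated in unit commitment (UC) without loss of feasibility or optimality. Their result covers an extended formulation in general, and a 3-bin formulation when the generators are fast-ramping and their startup costs do not decrease with time offline. We give a short, self-contained proof. All schedules are built together in one pass through the horizon, and two counts show that the pass never gets stuck. The proof covers reserves, piecewise linear production costs, time-dependent startup costs, and differing initial statuses. We also show by example that the 2017 preprint of their result needs two corrections. Its startup matching variables cannot always be split exactly, although they can be split at no greater cost. Its capacity constraints must be tightened when the minimum uptime is one and the startup and shutdown limits differ.

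## Nomenclature

### Indices and Sets

| | |
|---|---|
| $g\in\mathcal G$ | Thermal generators. |
| $\mathcal K\subseteq\mathcal G$ | A cluster of $k$ generators, identical except for initial conditions. |
| $t\in\mathcal T$ | Periods $1,\dots,\mathbf T$. |
| $l\in\mathcal L$ | Production cost segments $1,\dots,\mathbf L$. |
| $[a,b)$ | An arc, covering periods $a,\dots,b-1$. |

### Parameters

| | |
|---|---|
| $\mathbf D_t,\ \mathbf R_t$ | Demand and reserve requirement. |
| $\mathbf{UT},\ \mathbf{DT}$ | Minimum uptime and downtime, both at least 1. |
| $\mathbf{TC}$ | Time offline after which a start is cold. |
| $\underline{\mathbf P},\ \overline{\mathbf P}$ | Output limits. |
| $\mathbf{SU},\ \mathbf{SD}$ | Startup and shutdown limits, in $[\underline{\mathbf P},\overline{\mathbf P}]$ (larger values are capped at $\overline{\mathbf P}$). |
| $\mathbf c^R,\ \mathbf c^l,\ \mathbf c^C$ | Running cost, marginal cost of segment $l$, and cold start cost. |
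| $\sigma(j)$ | Saving over a cold start after $j$ periods offline, $\mathbf{DT}\le j<\mathbf{TC}$. |

### Variables

| | |
|---|---|
| $u_t^g,\ v_t^g,\ w_t^g$ | Commitment, startup, and shutdown indicators. |
| $p_t^g,\ p_t^{l,g},\ r_t^g$ | Output, output from segment $l$, and reserve. |
| $x^g_{[a,b)},\ y^g_{[a,b)}$ | Indicators of off-arcs and on-arcs. |

The corresponding capital letters denote the variables of a cluster.

## 1 Introduction

The unit commitment (UC) problem asks for a cheapest schedule of thermal generators that meets demand. When several generators are identical, it is natural to record only how many of them are on, starting, or stopping. Such clustered models are common in planning studies [2, 3]. They are exact only if the counts and the total output can be turned back into schedules for individual generators.

Knueven, Ostrowski, and Watson [1] established exactness for two formulations. Their Theorem 6 treats an extended formulation (EF). Their Theorem 7, together with Appendices C.4 and C.5, treats the 3-bin formulation of fast-ramping generators. (All such numbers refer to the June 2017 preprint, which we have not compared with the journal version.) Duan and Li [4] recently showed that two smaller formulations proposed for slow-ramping generators are not exact, and they refer to [1] for the positive results. We know of no other proof of the full statement.

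Most of the work in [1] concerns the 3-bin case. One schedule is peeled off at a time, and the remainder must be shown feasible for $k-1$ generators. This takes arguments by contradiction for five families of constraints. Optimality is then argued from exchange theorems, and output is distributed by cases according to $\mathbf{UT}$, $\mathbf{SU}$, and $\mathbf{SD}$.

A second approach, also noted in [1], combines total unimodularity of the minimum up/down system [5] (see also [6]) with the decomposition theorem of Baum and Trotter [7]. It leaves the work to those two results and splits only the commitment variables. It cannot extend to the startup matching variables of [8], because with them the integer decomposition property fails (Example 1).

In this note we build all $k$ schedules together, so there is no remainder to check. The aggregated uptime and downtime constraints say that enough generators are free to switch in each period. Startup costs are handled by giving generators due dates, and output by sharing each cost segment equally. Optimality follows because the aggregated model is a relaxation. No outside result is used.

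Several ingredients are borrowed. Reading the constraints as counts of available generators is the usual motivation for clustered models, and the sweep resembles greedy coloring of an interval graph [9]. Equal sharing of output and shutting down the most recently started generator both appear in [1]. The EF argument is the classical path decomposition of a flow [10], as it is in [1], and we include it for completeness. Our contribution is the treatment of the 3-bin case, in particular the due dates, together with the two corrections.

Section 2 gives the formulations, and Section 3 states and proves the main theorem. Section 4 shows that the corrections are necessary and gives conditions under which the matching variables do split exactly. Section 5 concludes.

## 2 Unit Commitment Formulation

Partition $\mathcal G$ into clusters. The *aggregated problem* minimizes the sum of the cluster costs subject to

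$$\sum_{\mathcal K}P^{\mathcal K}_t=\mathbf D_t,\qquad \sum_{\mathcal K}R^{\mathcal K}_t\ge \mathbf R_t\qquad\forall t\in\mathcal T,\tag{1}$$

with each cluster described by one of the two formulations below. The *original problem* uses the same formulation for each generator separately, with $k=1$ and that generator's initial conditions. From here on we drop the superscript $\mathcal K$.

### 2.1 Extended Formulation

Let $\mathcal Y$ and $\mathcal X$ be the sets of permitted on-arcs and off-arcs $[a,b)$, where $a<b$, $a\le\mathbf T$, and $b\ge1$. Arcs with $a\le0$ are *initial*. Each initial condition $j$ has its own set $\mathcal I_j$ of initial arcs, duplicated as needed, and is shared by $k_j$ generators.

For $e\in\mathcal Y$, the vector $Q^e$ collects the outputs $P^e_t$, reserves $R^e_t$, and segment outputs on that arc. The feasible values for one generator, including any ramping limits, form a nonempty polytope $\{q\ge0\mid\mathbf A^eq\le\mathbf b^e\}$. With $X$ and $Y$ nonnegative and integer, the formulation is

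$$\mathbf A^eQ^e\le\mathbf b^eY_e,\quad Q^e\ge0\qquad\forall e\in\mathcal Y\tag{2a}$$

$$P_t=\sum_{e\in\mathcal Y}P^e_t,\quad R_t=\sum_{e\in\mathcal Y}R^e_t\qquad\forall t\in\mathcal T\tag{2b}$$

$$\sum_{[a,t)\in\mathcal X}X_{[a,t)}=\sum_{[t,b)\in\mathcal Y}Y_{[t,b)},\quad \sum_{[a,t)\in\mathcal Y}Y_{[a,t)}=\sum_{[t,b)\in\mathcal X}X_{[t,b)}\qquad\forall t\in\mathcal T\tag{2c}$$

$$\sum_{e\in\mathcal Y\cap\mathcal I_j}Y_e+\sum_{e\in\mathcal X\cap\mathcal I_j}X_e=k_j\qquad\forall j.\tag{2d}$$

The cost is any linear function of $(X,Y,Q)$. This is [1, (19)] with the initial conditions written out. The terminal equation given there follows by summing (2c) and (2d).

### 2.2 3-Bin Formulation

A generator is *fast-ramping* if its ramp rates are at least $\overline{\mathbf P}-\underline{\mathbf P}$. Its initial conditions are $u^g_0$ and the time $a\le0$ of its last switch, recorded as $v^g_a=1$ or $w^g_a=1$. We allow $a=-\infty$, in which case nothing is recorded. All other $v^g_t$ and $w^g_t$ with $t\notin\mathcal T$ are zero. The corresponding constants for a cluster are the sums of these.

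With $U,V,W,X$ nonnegative and integer, the schedule constraints are

$$U_t-U_{t-1}=V_t-W_t\qquad\forall t\in\mathcal T\tag{3a}$$

$$\sum_{i=t-\mathbf{UT}+1}^tV_i\le U_t\qquad\forall t\in\mathcal T\tag{3b}$$

$$\sum_{i=t-\mathbf{DT}+1}^tW_i\le k-U_t\qquad\forall t\in\mathcal T\tag{3c}$$

$$\sum_aX_{[a,t)}\le V_t\qquad\forall t\in\mathcal T\tag{3d}$$

$$\sum_dX_{[a,d)}\le W_a\qquad\forall a\le\mathbf T.\tag{3e}$$

The variable $X_{[a,d)}$ matches shutdowns at $a$ to startups at $d$. It is defined for $d\in\mathcal T$ and $\mathbf{DT}\le d-a<\mathbf{TC}$.

System [1, (27)] lists (3b) only for $t\ge\mathbf{UT}$ and (3c) only for $t\ge\mathbf{DT}$. Provided these ranges are nonempty, it is the case of (3) with no recorded switches. Indeed, by (3a) the slack in (3b) is then $U_0-\sum_{i=1}^tW_i$ for $t\le\mathbf{UT}$. This is nonincreasing in $t$, so the omitted inequalities are implied. The same argument applies to (3c).

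For production, take breakpoints $\underline{\mathbf P}=\overline{\mathbf P}^0<\dots<\overline{\mathbf P}^{\mathbf L}=\overline{\mathbf P}$, subdividing so that $\mathbf{SU}$ and $\mathbf{SD}$ are among them. Put $\Delta^l=\overline{\mathbf P}^l-\overline{\mathbf P}^{l-1}$. Let $\alpha^l$ and $\beta^l$ be the indicators of $\overline{\mathbf P}^l>\mathbf{SU}$ and $\overline{\mathbf P}^l>\mathbf{SD}$, respectively. Define

$$N^l_t=\begin{cases}U_t-\alpha^lV_t-\beta^lW_{t+1}&\text{if }\mathbf{UT}\ge2,\\ U_t-\max\{\alpha^lV_t,\ \beta^lW_{t+1}\}&\text{if }\mathbf{UT}=1.\end{cases}\tag{4}$$

For one generator this quantity, written $n^{l,g}_t$, is 1 if segment $l$ can be used at time $t$ and 0 otherwise. The production constraints, for all $t$ and $l$, are

$$0\le P^l_t\le\Delta^lN^l_t,\qquad P_t=\underline{\mathbf P}U_t+\sum_lP^l_t,\tag{5a}$$

$$0\le R_t\le H_t:=\sum_l\left(\Delta^lN^l_t-P^l_t\right).\tag{5b}$$

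The cost is

$$\sum_{t\in\mathcal T}\Big(\mathbf c^RU_t+\sum_l\mathbf c^lP^l_t+\mathbf c^CV_t\Big)-\sum_{[a,d)}\sigma(d-a)X_{[a,d)}.\tag{6}$$

We assume that startup costs do not decrease with time offline, that is, $\sigma$ is nonnegative and nonincreasing.

Constraints (5) abbreviate familiar linear inequalities. The segment bounds are [1, (39), (41), (44), (45)]. For $\mathbf{UT}\ge2$, the bound $R_t\le H_t$ is [1, (35b)]. For $\mathbf{UT}=1$, it is the pair

$$P_t+R_t\le\overline{\mathbf P}U_t-(\overline{\mathbf P}-\mathbf{SU})V_t-(\mathbf{SU}-\mathbf{SD})^+W_{t+1},\tag{7a}$$

$$P_t+R_t\le\overline{\mathbf P}U_t-(\overline{\mathbf P}-\mathbf{SD})W_{t+1}-(\mathbf{SD}-\mathbf{SU})^+V_t.\tag{7b}$$

These are the inequalities of Gentile, Morales-España, and Ramos [11], which appear in clustered form in [4]. The last term of each is absent from [1, (36)]. This makes no difference if $k=1$ or $\mathbf{SU}=\mathbf{SD}$, but Example 2 shows that the terms are needed in general.

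## 3 Disaggregating Solutions

**Theorem 1.** *Suppose each cluster is either modeled by (2), or is fast-ramping, has startup costs that do not decrease with time offline, and is modeled by (3)–(6). Then:*

1. *Every feasible solution of the original problem sums to a feasible solution of the aggregated problem with the same cost.*
2. *Every feasible solution of the aggregated problem can be disaggregated into a feasible solution of the original problem with no greater cost. Each cluster keeps its total commitments, startups, shutdowns, output, and reserve in every period.*

*In particular, the two problems have the same optimal value, and optimal aggregated solutions disaggregate into optimal solutions.*

The first assertion holds because the linear constraints and the cost of a cluster are the sums of those of its generators. The last sentence follows from the two assertions. It remains to prove the second. Since (1) involves only cluster totals, we may treat one cluster at a time. Theorem 2 does this for the EF, and Theorems 3 and 4 do it for the 3-bin formulation.

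### 3.1 Extended Formulation

**Theorem 2.** *Every solution of (2) is a sum of single-generator solutions, one for each $g\in\mathcal K$.*

*Proof.* Regard $X$ and $Y$ as multisets of arcs. By (2d), we can hand out the initial arcs so that each generator receives one that fits its initial condition. For $t=1,\dots,\mathbf T$, hand the on-arcs beginning at $t$ to the generators whose off-arcs end at $t$, and likewise with on and off exchanged. The numbers agree by (2c). This defines $x^g$ and $y^g$ with sums $X$ and $Y$.

If $Y_e>0$, put $q^{e,g}=y^g_eQ^e/Y_e$. Multiplying (2a) by $y^g_e/Y_e$ shows that this is feasible for $g$. If $Y_e=0$, then $Q^e=0$ because the polytope is nonempty and bounded, and we put $q^{e,g}=0$. In both cases $\sum_gq^{e,g}=Q^e$. Define $p^g$ and $r^g$ by (2b). □

### 3.2 3-Bin Schedules

Call a generator *free* at time $t$ if, by the end of period $t-1$, it has been on for at least $\mathbf{UT}$ periods or off for at least $\mathbf{DT}$ periods since its last switch.

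To *label time $a$*, consider the $W_a$ generators that shut down at $a$. For each $d$, give the *due date* $d$ to $X_{[a,d)}$ of them, with at most one date per generator. Constraint (3e) makes this possible.

---

**Algorithm 1 (Sweep)** Builds all schedules from a solution of (3). Ties are broken arbitrarily.

Set every $x^g$ to 0 and label each time $a\le0$. Then, for $t=1,\dots,\mathbf T$:

1. Among the free generators that were on at $t-1$, shut down the $W_t$ that started most recently. Label time $t$.
2. Among the free generators that were off at $t-1$, start $V_t$. Take first those due at $t$, next those with no due date, and last the others.
3. For each generator $g$ just started that has a due date, erase the date and set $x^g_{[a,t)}=1$, where $a$ is the time of its last shutdown.

All other generators keep their status.

---

**Theorem 3.** *Given any solution of (3), Algorithm 1 returns a single-generator solution $(u^g,v^g,w^g,x^g)$ for each $g\in\mathcal K$, such that:*

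- *(i) $\sum_g(u^g,v^g,w^g)=(U,V,W)$;*
- *(ii) $\sum_gx^g$ is obtained from the multiset $X$ by replacing each arc $[a,d)$ with an arc $[a,s)$, where $a+\mathbf{DT}\le s\le d$;*
- *(iii) if $\mathbf{UT}=1$, then $\sum_g\max\{v^g_t,w^g_{t+1}\}=\max\{V_t,W_{t+1}\}$ for all $t\in\mathcal T$.*

*Proof.* Suppose the algorithm has run through period $t-1$ and (i) holds so far. A generator that is on but not free at $t$ started during the preceding $\mathbf{UT}-1$ periods. Hence the number of free generators that are on is at least

$$U_{t-1}-\sum_{i=t-\mathbf{UT}+1}^{t-1}V_i\ \overset{(3a)}{=}\ W_t+\Big(U_t-\sum_{i=t-\mathbf{UT}+1}^{t}V_i\Big)\ \overset{(3b)}{\ge}\ W_t.\tag{8}$$

In the same way, the number of free generators that are off is at least

$$k-U_{t-1}-\sum_{i=t-\mathbf{DT}+1}^{t-1}W_i\ \overset{(3a)}{=}\ V_t+\Big(k-U_t-\sum_{i=t-\mathbf{DT}+1}^{t}W_i\Big)\ \overset{(3c)}{\ge}\ V_t.\tag{9}$$

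So Steps 1 and 2 can be carried out, and (3a) extends (i) to period $t$.

The generators due at $t$ are free, since every arc of $X$ has length at least $\mathbf{DT}$. By (3d) there are at most $V_t$ of them, so Step 2 starts them all. Thus every generator with a due date restarts by that date, which gives (ii).

Only free generators switch, so each schedule satisfies (3a)–(3c) with $k=1$. The arcs of $x^g$ are distinct off-intervals of $g$, so (3d) and (3e) hold as well.

Finally, if $\mathbf{UT}=1$, every generator that is on is free. By Step 1, the set that starts at $t$ and the set that shuts down at $t+1$ are then nested, which gives (iii). □

### 3.3 3-Bin Power and Reserves

**Theorem 4.** *Given any solution of (3)–(5), the schedules of Theorem 3 admit feasible $(p^g,p^{l,g},r^g)$ summing to $(P,P^l,R)$. If $\sigma$ is nonincreasing, their total cost is at most (6).*

*Proof.* We have $\sum_gn^{l,g}_t=N^l_t$. This is (iii) when $\mathbf{UT}=1$ and $\alpha^l=\beta^l=1$. In every other case (4) is linear, and it follows from (i).

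Share each segment equally among the generators that can use it, and share the reserve in proportion to the remaining headroom. With the convention $0/0=0$, put

$$p^{l,g}_t=n^{l,g}_t\,\frac{P^l_t}{N^l_t},\qquad h^g_t=\sum_l\left(\Delta^ln^{l,g}_t-p^{l,g}_t\right),\qquad r^g_t=h^g_t\,\frac{R_t}{H_t},\tag{10}$$

and let $p^g_t=\underline{\mathbf P}u^g_t+\sum_lp^{l,g}_t$.

By (5a), $0\le p^{l,g}_t\le\Delta^ln^{l,g}_t$ and $\sum_gp^{l,g}_t=P^l_t$. Hence $\sum_gp^g_t=P_t$, $h^g_t\ge0$, and $\sum_gh^g_t=H_t$. By (5b), $0\le r^g_t\le h^g_t$ and $\sum_gr^g_t=R_t$.

The first sum in (6) is therefore preserved. By (ii), no arc is lost or lengthened, so the total saving does not decrease. □

This completes the proof of Theorem 1.

## 4 The Limits of Exact Disaggregation

Nothing in this section is needed for Theorem 1. We explain the two places where our statements differ from those of [1].

The proof of [1, Theorem 7] asserts, in its equation (28b), that $\sum_gx^g=X$ can be achieved for every feasible $X$. This is false, so Theorem 3(ii) cannot be replaced by equality.

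**Example 1.** Take $k=2$, $\mathbf T=\mathbf{TC}=4$, $\mathbf{UT}=1$, and $\mathbf{DT}=2$, with both generators initially on. Let

$$U=(1,0,1,2),\qquad V=(0,0,1,1),\qquad W=(1,1,0,0),\qquad X_{[1,4)}=1,$$

with all other entries of $X$ zero. This satisfies (3). In any decomposition, one generator shuts down at time 1 and the other at time 2. The second cannot restart at time 3, so the first does, and the second restarts at time 4. No generator has $w_1=v_4=1$, so $x^g_{[1,4)}=0$ for both. Algorithm 1 shortens the arc to $[1,3)$.

Equality does hold for an optimal matching with positive savings, and whenever the arcs of $X$ can be realized as off-intervals at all.

**Theorem 5.** *Given a solution of (3), Algorithm 1 returns $\sum_gx^g=X$ in each of the following cases.*

- *(a) The function $\sigma$ is positive and nonincreasing, and $X$ maximizes the saving in (6) for the given $(U,V,W)$.*
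- *(b) Some decomposition of $(U,V,W)$ into feasible schedules has all arcs of $X$, with multiplicity, among its off-intervals.*

*Proof.* We must show that no generator starts before its due date.

(a) Suppose otherwise. Let $s$ be the last time of an early start, and let $[a,d)$ be an arc shortened at that time, so $a+\mathbf{DT}\le s<d$. At time $d$, fewer than $V_d$ generators are still due and none starts early. So some generator $g'$ with no due date starts at $d$. Let $b$ be the time of its last shutdown.

If $b\le s-\mathbf{DT}$, then $g'$ was free at $s$, and Step 2 would have started it before making any early start. Hence $b>s-\mathbf{DT}\ge a$, and $\mathbf{DT}\le d-b<d-a<\mathbf{TC}$. We may therefore add the arc $[b,d)$ to $x^{g'}$. The new sum $\sum_gx^g$ satisfies (3d) and (3e), and by (ii) it saves at least $\sigma(d-b)>0$ more than $X$. This is a contradiction.

(b) Fix $t$, and let $M$ be the number of arcs $[a,d)$ of $X$ with $a\le t-\mathbf{DT}$ and $d>t$. In the given decomposition, these arcs account for $M$ generators that are off at $t$ and did not shut down in periods $t-\mathbf{DT}+1,\dots,t$. So the slack in (3c) is at least $M$. By (9), the algorithm finds at least $V_t+M$ free generators that are off. At most $M$ of them are due after $t$, so Step 2 makes no early start. □

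The second difference concerns the last terms in (7).

**Example 2.** Take $k=\mathbf T=2$ and $\mathbf{UT}=\mathbf{DT}=1$, with both generators initially off. Let $\underline{\mathbf P}=\mathbf{SD}=1$, $\mathbf{SU}=2$, and $\overline{\mathbf P}=3$. Let the demand be $(2,1)$ and the reserve requirement $(2,0)$.

Both generators must start at time 1, and one must shut down at time 2. Their joint capacity at time 1 is then $\mathbf{SU}+\mathbf{SD}=3$, while 4 is required. So the original problem is infeasible. However,

$$U=(2,1),\qquad V=(2,0),\qquad W=(0,1),\qquad P=(2,1),\qquad R=(2,0),$$

with $X$ and all $P^l$ zero, satisfies [1, (27), (36), (45)]. Inequality (7a) excludes this point.

## 5 Conclusion

For fast-ramping generators whose startup costs do not decrease with time offline, exactness of the aggregated 3-bin model (3)–(6) rests on the two counts (8) and (9), a due-date rule, and the sharing formula (10). For the extended formulation it rests on handing out arcs in time order. Neither argument requires induction on the number of generators, exchange theorems, or total unimodularity.

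## References

[1] B. Knueven, J. Ostrowski, and J.-P. Watson, "Exploiting identical generators in unit commitment," preprint, Optimization Online, June 30, 2017. Journal version: *IEEE Transactions on Power Systems*, vol. 33, no. 4, pp. 4496–4507, 2018.

[2] B. Palmintier and M. Webster, "Impact of unit commitment constraints on generation expansion planning with renewables," in *IEEE Power and Energy Society General Meeting*, 2011, pp. 1–7.

[3] J. Meus, K. Poncelet, and E. Delarue, "Applicability of a clustered unit commitment model in power system modeling," *IEEE Transactions on Power Systems*, vol. 33, no. 2, pp. 2195–2204, 2018.

[4] Z. Duan and Z. Li, "A counterexample to two representative unit aggregation formulations for unit commitment," arXiv:2609.11139, 2026.

[5] P. Malkin, "Minimum runtime and stoptime polyhedra," report, CORE, Université catholique de Louvain, 2003.

[6] D. Rajan and S. Takriti, "Minimum up/down polytopes of the unit commitment problem with start-up costs," IBM Research Report RC23628, 2005.

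[7] S. Baum and L. E. Trotter Jr., "Integer rounding and polyhedral decomposition for totally unimodular systems," in *Optimization and Operations Research*. Springer, 1978, pp. 15–23.

[8] B. Knueven, J. Ostrowski, and J.-P. Watson, "A novel matching formulation for startup costs in unit commitment," *Mathematical Programming Computation*, 2020, doi:10.1007/s12532-020-00176-5.

[9] M. C. Golumbic, *Algorithmic Graph Theory and Perfect Graphs*, 2nd ed. Elsevier, 2004.

[10] L. R. Ford Jr. and D. R. Fulkerson, *Flows in Networks*. Princeton University Press, 1962.

[11] C. Gentile, G. Morales-España, and A. Ramos, "A tight MIP formulation of the unit commitment problem with start-up and shut-down constraints," *EURO Journal on Computational Optimization*, vol. 5, no. 1–2, pp. 177–201, 2017.
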